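\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\hF}{\widehat F}

\title{Simultaneous Linear Quantile Regression without Regularity Conditions Using a Self-consistent Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider independent and identically distributed observations on a real response whose conditional quantiles at all levels are linear in a $p$-dimensional predictor. Nothing else is assumed: the law of the predictor is arbitrary, and the conditional distributions may be singular or have atoms. We show that, on average over the predictor and up to logarithms, the whole conditional distribution can be estimated as accurately as a single distribution from $n/p$ observations. The estimator is an averaged predictive distribution, obtained from a training-sample prior and a self-consistent working likelihood. It estimates the probability between any two conditional quantiles with mean squared Hellinger error $O(p\log n/n)$, which is the minimax order when $3\le p\le n^{1-c}$ for a fixed $c>0$. Its mean squared error in the 2-variation norm, which dominates the Kolmogorov distance, is $O(p\log^3n/n)$. If the predictor domain is known, a non-crossing B-spline estimator satisfies the latter bound too. We deduce relative error bounds for extreme quantiles of continuous responses, and nearly minimax rates for H\"older or log-concave conditional densities. The prior has $n^{O(p)}$ support points, so the method is not computationally efficient for large $p$.
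\end{abstract}

\section{Introduction}

Many regression problems concern the shape of a conditional distribution. One may want the chance that a storm exceeds a given wind speed, the shortest interval containing most incomes in a subpopulation, or a conditional density. Quantile regression is attractive for such questions because it describes the entire distribution and appears to assume nothing about its form.

Koenker and Bassett \cite{KB} fitted each quantile level separately. The fitted lines may cross, and this led to joint estimators such as that of \cite{BRW}. Tokdar and Kadane \cite{TK} characterized the non-crossing families for a scalar predictor and put Gaussian process priors on them, and Yang and Tokdar \cite{YT} treated vector predictors. Das and Ghosal \cite{DG} replaced the Gaussian processes by B-splines with increasing coefficients. Assuming, among other things, a positive continuous conditional density, they gave an argument for posterior consistency in terms of the conditional probability lying below each fitted line. The gain in efficiency from pooling levels is studied in \cite{CLWY}.

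The available theory assumes much more than linearity. The Bayesian consistency results need conditions on densities and tails. The theory of the regression quantile process \cite{Portnoy,BCCF} needs bounded, smooth conditional densities and a well-conditioned design, and that of extreme regression quantiles \cite{Chernozhukov} needs a model for the tails. Conformal methods control coverage averaged against a class of weights \cite{GCC,Duchi}, while recent bounds on the conditional coverage of conformalized quantile regression again use density bounds \cite{Conrad}. Such conditions matter. If $X$ and $U$ are independent uniform variables and $Y=XU$, the regression median misses the entire conditional support for a proportion of predictor values that is nearly of order $n^{-1/2}$ or larger (Proposition \ref{prop:KB}).

Without predictors, no conditions are needed. The empirical distribution has error of order $n^{-1/2}$ in the Kolmogorov distance for every law. Up to an iterated logarithm, the same is true in the stronger 2-variation norm \cite{Dudley,Qian}. We ask whether the simultaneous model
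$$Q(\tau|x)=x^T\beta(\tau),\qquad 0<\tau<1,\quad x\in\R^p,$$
is by itself enough to carry this over to conditional distributions. There are two obstacles. First, the levels of interest vary with $x$, so the supremum over levels has to be taken before averaging over $x$. Second, the responses $1\{Y\le y\}$ cannot be fitted one threshold at a time. Already in the location model $Y=X+e$, the function $x\mapsto P(Y\le y|x)$ is an arbitrary decreasing function, and monotone binary regression has rate $n^{-1/3}$.

We show that, for independent and identically distributed data, the model is enough. One estimator recovers the probability between every two conditional quantiles with mean squared Hellinger error $O(p\log n/n)$, however close together or extreme the levels are (Theorem \ref{thm:slab}). It recovers the conditional distribution with mean squared 2-variation error $O(p\log^3n/n)$ (Theorem \ref{thm:var}). Given the predictor domain, it can be converted to a non-crossing spline with the same 2-variation bound (Theorem \ref{thm:spline}). These bounds are stable under Hellinger misspecification. For $3\le p\le n^{1-c}$, the first rate is optimal and the second is optimal up to a factor $\log^2n$ (Theorem \ref{thm:lower}). To our knowledge, no bounds of this kind have been published without regularity conditions.

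The model is not dominated, so it has no ordinary likelihood. We put a prior on statements of the form ``this region has that conditional probability'', and let the predictive distribution supply whatever a statement leaves unspecified. The predictive distribution then appears on both sides of its defining equation, which turns out to be the optimality condition of a concave program.

Several ingredients are borrowed. Likelihoods built from finitely many quantiles appear in \cite{Lavine,DT,HW}. Our concave program has the form of Turnbull's self-consistent estimator for interval-censored data \cite{Turnbull}. That one forecaster can compete with many experts, each using its own scoring rule, is due to Chernov and Vovk \cite{CV}, and Lemma \ref{lem:self} is an explicit instance of their principle. Averaging predictive distributions goes back to Barron \cite{Barron}, and stabilizing a likelihood ratio by an equal mixture is a device used by van de Geer \cite{vdG}. The prior uses the vertical decomposition of a hyperplane arrangement \cite{EHKS} together with sample compression \cite{LW}. Lemma \ref{lem:chain} is a one-sided relative of the variational Rademacher--Menshov inequality \cite{LL}.

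\section{Model Assumptions}

We observe $3n$ independent copies of $(X,Y)$, where $n\ge2$, and divide them into three blocks of size $n$. The predictor takes values in a set $\X\subset\R^p$ and has law $G$. The conditional law of $Y$ is $F(\cdot|x)$, which we regard as a measure, and the joint law is $P$.

Let $\B$ be the set of functions $\beta:(0,1)\to\R^p$ such that $Q_\beta(\tau|x)=x^T\beta(\tau)$ is non-decreasing in $\tau$ for every $x\in\X$. Let $F_\beta(\cdot|x)$ be the law of $x^T\beta(U)$, with $U$ uniform on $(0,1)$. We say that \emph{the model holds} if $F=F_\beta$ for some $\beta\in\B$. The representation $x\xi_1(\tau)+(1-x)\xi_2(\tau)$ of \cite{DG} corresponds to the predictor vector $(x,1-x)$. Departure from the model is measured by
$$H^2(\beta)=\int\!\!\int\Big(\sqrt{dF(\cdot|x)}-\sqrt{dF_\beta(\cdot|x)}\Big)^2dG(x),\qquad \eta=\inf_{\beta\in\B}H(\beta).$$

A \emph{slab} is a set
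$$J=\{(x,y):\ x^Tb\prec y\prec x^Tb'\},$$
where each sign $\prec$ is $<$ or $\le$, and either inequality may be absent. There are thus nine types of slab. We call $J$ a \emph{quantile slab} of $\beta$ if $b$ and $b'$ are values of $\beta$. For any set $S\subset\R^p\times\R$, write $S(x)$ for its section at $x$, and $F(S)$ for the function $x\mapsto F(S(x)|x)$.

For numbers in $[0,1]$, and for functions with values in $[0,1]$, put
$$h^2(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2,\qquad
\rho^2(u,v)=\int h^2(u(x),v(x))\,dG(x).$$
Both $h$ and $\rho$ satisfy the triangle inequality. The function $h^2$ is convex in each argument, and $(u-v)^2/4\le h^2(u,v)\le2|u-v|$.

The 2-variation of a signed measure $\lambda$ on $\R$ is
$$V(\lambda)=\sup\Big(\sum_j\lambda(I_j)^2\Big)^{1/2},$$
where the supremum is over finite families of disjoint intervals. It dominates the Kolmogorov norm and is dominated by the total variation norm. If $A$ is a union of $K$ intervals, then $|\lambda(A)|\le\sqrt K\,V(\lambda)$. For conditional laws we write
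$$\|F'-F\|_V^2=\int V\big(F'(\cdot|x)-F(\cdot|x)\big)^2\,dG(x).$$

If there are no atoms, the conditional probability of a quantile slab does not depend on $x$. With atoms it may, but linearity restricts the dependence. Call $c:\R^p\to[0,1]$ a \emph{flag function} if there are subspaces $\{0\}=E_0\subset E_1\subset\dots\subset E_p=\R^p$ such that $c$ is constant on each $E_j\setminus E_{j-1}$. Call it \emph{rounded} if its values are multiples of $1/n$. Let $\A$ be the class of functions $(c'-c)_+$, where $c$ and $c'$ are flag functions.

\begin{lemma}\label{lem:flag}
If $J$ is a quantile slab of $\beta\in\B$, then $F_\beta(J)$ agrees on $\X$ with a member of $\A$. The rounded flag functions have at most $(N+1)^p(n+1)^{p+1}$ different restrictions to any $N$ points.
\end{lemma}

\begin{proof}
Fix $\tau$. Let $W_u$ be the subspace of those $x$ for which $x^T\beta(v)=x^T\beta(\tau)$ for all $v$ between $u$ and $\tau$. For $x\in\X$, the probabilities of $(-\infty,x^T\beta(\tau)]$ and $(-\infty,x^T\beta(\tau))$ are
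$$\sup\{u\ge\tau:x\in W_u\}\qquad\text{and}\qquad\inf\{u\le\tau:x\in W_u\}.$$
Each depends only on which members of a chain of subspaces contain $x$, so each is a flag function. The section $J(x)$ is the difference of two sets, each of which is such a half-line, empty, or all of $\R$. This proves the first claim.

For the second, select from the $N$ points a basis $z_1,\dots,z_d$ of their span, taking first a basis for the points in $E_1$, then extending it to the points in $E_2$, and so on. Suppose $z_i$ was selected at stage $j$. Any of the $N$ points that lies in $\operatorname{span}(z_1,\dots,z_i)$ but not in $\operatorname{span}(z_1,\dots,z_{i-1})$ belongs to $E_j\setminus E_{j-1}$, and so has the value $c(z_i)$. The restriction of $c$ is therefore determined by the ordered basis and at most $p+1$ values.
\end{proof}

Throughout, $0<\delta<1$ and
$$\eps^2=\frac{p\log n+\log(1/\delta)}{n}.$$
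The letter $C$ denotes absolute constants that may change from line to line. Replacing $\delta$ by a fixed fraction of it changes only these constants, and we do so without comment when intersecting events. We take measurable versions of all selections and follow the usual measurability conventions of empirical process theory.

We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL} in the following form. Let $G_n$ be the empirical law of $n$ independent draws from $G$. If a class of sets picks out at most $\Gamma$ subsets from any $2n$ points, then with probability at least $1-\delta$ all its members $A$ satisfy
\begin{equation}\label{eq:VC}
\big|\sqrt{G_n(A)}-\sqrt{G(A)}\big|\le2\sqrt{n^{-1}\log(8\Gamma/\delta)}.
\end{equation}

\section{Regression with a Self-consistent Likelihood}

\subsection{Prior}

Since no scale is given for $X$ or $Y$, we build the prior from the first block. For $\Pi\subset\R^p$, let $D(\Pi)$ be the set of $(x,y)$ for which the sign of $y-x^Tb$, taken in $\{-1,0,1\}$, is not constant over $b\in\Pi$. The following lemma is proved in the appendix.

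\begin{lemma}\label{lem:prism}
From the first block one can construct at most $2^p(2n+1)^{2p}$ convex sets, called prisms, which cover $\R^p$. If $n\ge4p$, then with probability at least $1-\delta$ every prism $\Pi$ satisfies $P(D(\Pi))\le C\eps^2$.
\end{lemma}

Given two prisms $\Pi,\Pi'$ and a type of slab, let $S^-$ be the intersection and $S^+$ the union of the slabs of that type with $b\in\Pi$ and $b'\in\Pi'$. Their sections are intervals, and
\begin{equation}\label{eq:bracket}
S^+\setminus S^-\subset D(\Pi)\cup D(\Pi').
\end{equation}
Next, among the rounded flag functions, keep one representative of each restriction to the predictors in the first block.

Let $\Theta$ be the set of pairs $\theta=(S,a)$, where $S$ is one of the sets $S^\pm$ and $a=(c'-c)_+$ for two representatives $c,c'$. We read $\theta$ as the statement that $F(S(x)|x)=a(x)$. The prior is uniform on $\Theta$. By Lemmas \ref{lem:flag} and \ref{lem:prism},
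\begin{equation}\label{eq:size}
\log|\Theta|\le Cp\log n.
\end{equation}

\subsection{Model Fitting}

Denote the second block by $(X_1,Y_1),\dots,(X_n,Y_n)$. Let $w_i$ be the weights on $\Theta$ before the $i$th observation, with $w_1$ the prior. At a point $x$, the statement $\theta=(S,a)$ divides $\R$ into two cells, $S(x)$ and its complement. It gives them the probabilities $a(x)$ and $1-a(x)$, and we write $a_\theta(A)$ for the probability given to the cell $A$.

Define the predictive distribution $\nu_i(\cdot|x)$ as a maximizer, over probability measures $\nu$, of
\begin{equation}\label{eq:program}
\sum_{\theta\in\Theta}w_i(\theta)\sum_A a_\theta(A)\log\nu(A).
\end{equation}
The inner sum is over the non-empty cells of $\theta$ with $a_\theta(A)>0$. All the cells together generate a finite partition of $\R$, so this is a concave program on a finite simplex. A maximizer exists and may be taken finitely supported. It gives positive mass to every cell appearing in \eqref{eq:program}, because the weights are always positive.

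If $A$ is the cell of $\theta$ at $x$ that contains $y$, define the working likelihood and the update by
\begin{equation}\label{eq:lik}
\ell_i(\theta;x,y)=\frac12\Big(1+\frac{a_\theta(A)}{\nu_i(A|x)}\Big),\qquad
w_{i+1}(\theta)\propto w_i(\theta)\,\ell_i(\theta;X_i,Y_i),
\end{equation}
with $0/0=0$. The ratio in \eqref{eq:lik} rescales $\nu_i$ on the two cells so that it obeys $\theta$. The next lemma says that averaging these rescalings over $\theta$ never exceeds $\nu_i$ itself. This is the self-consistency property.

\begin{lemma}\label{lem:self}
For all $x$ and $y$, $\sum_\theta w_i(\theta)\ell_i(\theta;x,y)\le1$. Consequently, for all data and all $\theta\in\Theta$,
\begin{equation}\label{eq:regret}
\prod_{i=1}^n\ell_i(\theta;X_i,Y_i)\le|\Theta|.
\end{equation}
\end{lemma}

\begin{proof}
The derivative of \eqref{eq:program} at its maximizer, in the direction of the point mass at $y$, is not positive. Hence
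$$\sum_\theta w_i(\theta)\sum_A\frac{a_\theta(A)1_A(y)}{\nu_i(A|x)}\le\sum_\theta w_i(\theta)\sum_Aa_\theta(A)\le1,$$
which gives the first claim. By the updating rule,
$$\frac1{|\Theta|}\sum_\theta\prod_{i=1}^n\ell_i(\theta;X_i,Y_i)=\prod_{i=1}^n\sum_\theta w_i(\theta)\ell_i(\theta;X_i,Y_i)\le1,$$
and \eqref{eq:regret} follows.
\end{proof}

\subsection{Averaging and Spline Representation}

Our estimator of the conditional distribution is
$$\hF(\cdot|x)=\frac1n\sum_{i=1}^n\nu_i(\cdot|x).$$
It has no tuning parameter and does not use $\X$. Its quantiles do not cross, but they need not be linear in $x$.

When $\X$ is known, linearity can be restored with the predictors of the third block. Define $\rho_n$ like $\rho$, with their empirical law in place of $G$. Let $\hat\beta$ minimize
$$\Lambda(\beta)=\sup\big\{\rho_n(\hF(J),F_\beta(J)):\ J\text{ a quantile slab of }\beta\big\}$$
over $\B$, to within $n^{-1/2}$. Let $B_{1,m},\dots,B_{k+m,m}$ be the B-splines of degree $m$ on $k\ge(m+1)n$ equal subintervals of $[0,1]$, and put
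\begin{equation}\label{eq:spline}
\tilde\beta(\tau)=\sum_{j=1}^{k+m}\hat\beta\Big(\frac j{k+m+1}\Big)B_{j,m}(\tau).
\end{equation}
For each $x\in\X$, the spline $x^T\tilde\beta$ has non-decreasing coefficients, so $\tilde\beta\in\B$. For the predictor vector $(x,1-x)$ with $x\in[0,1]$, it is a convex combination of two monotone splines, as in \cite{DG}.

\section{Finite-sample Properties}

The three theorems of this section hold for every law $P$. If the model holds, then $\eta=0$, and $H(\beta)=0$ at the true $\beta$.

\subsection{Probabilities between Quantiles}

\begin{theorem}\label{thm:slab}
With probability at least $1-\delta$, for every $\beta\in\B$ and every quantile slab $J$ of $\beta$,
$$\rho\big(\hF(J),F_\beta(J)\big)\le C\{\eps+H(\beta)\}.$$
In particular, if $F=F_\beta$ has no atoms, then simultaneously for all $0<\sigma<\tau<1$,
$$\int\Big\{\hF\big((x^T\beta(\sigma),x^T\beta(\tau)]\,\big|\,x\big)^{1/2}-(\tau-\sigma)^{1/2}\Big\}^2dG(x)\le C\,\frac{p\log n+\log(1/\delta)}n.$$
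\end{theorem}

\begin{proof}
We may assume $n\ge4p$, since $\rho\le\sqrt2$.

\emph{Step 1: statements in the support of the prior.} Condition on the first block and fix $\theta=(S,a)$. We show in the appendix that
\begin{equation}\label{eq:onestep}
\int\ell_i(\theta;x,y)^{-1/2}F(dy|x)\le1-\frac1{64}h^2\big(a(x),\nu_i(S(x)|x)\big)+9h^2\big(a(x),F(S(x)|x)\big).
\end{equation}
The function $\nu_i$ depends only on earlier observations. Integrating over $x$ and using $1+z\le e^z$, we see that
$$M_\theta=\prod_{i=1}^n\ell_i(\theta;X_i,Y_i)^{-1/2}\exp\Big\{\frac1{64}\rho^2(a,\nu_i(S))-9\rho^2(a,F(S))\Big\}$$
has expectation at most one. With probability at least $1-\delta$, therefore, $M_\theta\le|\Theta|/\delta$ for every $\theta$. Take logarithms, and use \eqref{eq:regret} and the convexity of $h^2$. This gives
\begin{equation}\label{eq:finite}
\rho^2(a,\hF(S))\le\frac1n\sum_{i=1}^n\rho^2(a,\nu_i(S))\le576\,\rho^2(a,F(S))+\frac{96\log(|\Theta|/\delta)}n
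\end{equation}
for all $(S,a)\in\Theta$. By \eqref{eq:size}, the last term is at most $C\eps^2$.

\emph{Step 2: arbitrary slabs.} Apply \eqref{eq:VC} to the first block and to the sets on which two rounded flag functions disagree. Lemma \ref{lem:flag} gives $\log\Gamma\le Cp\log n$. So, with probability at least $1-\delta$, every rounded flag function differs from its representative on a set of $G$-measure at most $C\eps^2$. We work on this event, on that of Step 1, and on that of Lemma \ref{lem:prism}.

Let $a=(c'-c)_+\in\A$. Round $c$ and $c'$ down, replace them by their representatives, and call the resulting function $a^*$. Then $\rho(a,a^*)\le C\eps$.

Let $J$ be any slab, and choose prisms containing its two coefficient vectors. The corresponding sets satisfy $S^-\subset J\subset S^+$. By \eqref{eq:bracket},
$$\rho^2(F(J),F(S^\pm))\le2P(S^+\setminus S^-)\le C\eps^2.$$
The value $\hF(J)$ lies between $\hF(S^-)$ and $\hF(S^+)$ at every $x$. Hence, by convexity,
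$$\rho^2(a^*,\hF(J))\le\rho^2(a^*,\hF(S^-))+\rho^2(a^*,\hF(S^+)).$$
Applying \eqref{eq:finite} to $(S^\pm,a^*)$ and using the triangle inequality, we obtain
\begin{equation}\label{eq:oracle}
\rho(a,\hF(J))\le C\{\eps+\rho(a,F(J))\}\qquad\text{for all slabs $J$ and all $a\in\A$.}
\end{equation}

\emph{Step 3: quantile slabs.} If $J$ is a quantile slab of $\beta$, Lemma \ref{lem:flag} allows the choice $a=F_\beta(J)$ in \eqref{eq:oracle}. Grouping cannot increase the Hellinger distance, so $\rho(F_\beta(J),F(J))\le H(\beta)$.
\end{proof}

\subsection{The Whole Conditional Distribution}

\begin{theorem}\label{thm:var}
With probability at least $1-\delta$,
$$\|\hF-F\|_V\le C(\eps+\eta)\log n.$$
\end{theorem}

Suppose the model holds, and let $A(x)$ be any prediction set made of $K$ intervals. Its end points may depend on $x$ and on the data in any way. The theorem shows that the true and estimated conditional probabilities of $A(x)$ differ by at most $C\sqrt K\,\eps\log n$ in $L_2(G)$. If $F$ has no atoms and $\widehat Q$ is the quantile function of $\hF$, it also gives
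$$\int\sup_\tau\big|F\big((-\infty,\widehat Q(\tau|x)]\,\big|\,x\big)-\tau\big|^2dG(x)\le C\eps^2\log^2n.$$
This bounds the criterion used in \cite{DG}, with the supremum moved inside the integral.

A Hellinger bound controls how much mass a small cell can lose far better than how much it can gain. The proof therefore uses only the losses.

\begin{lemma}\label{lem:chain}
Let $\beta\in\B$, and let $F'$ be a conditional law with $\rho(F'(J),F_\beta(J))\le\gamma$ for every quantile slab $J$ of $\beta$. Then, for every integer $L\ge1$,
$$\|F'-F_\beta\|_V\le7L\gamma+2^{1-L/2}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: dyadic cells.} Fix $x\in\X$ and write $y_\tau=x^T\beta(\tau)$. To split atoms, order $\R\times[0,1]$ lexicographically. Let $\mu$ and $\nu$ be the products of $F_\beta(\cdot|x)$ and $F'(\cdot|x)$ with the uniform law. For $0<\tau<1$, choose $v_\tau$ so that
$$A_\tau=\big((-\infty,y_\tau)\times[0,1]\big)\cup\big(\{y_\tau\}\times[0,v_\tau]\big)$$
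has $\mu$-measure $\tau$. Let $A_0$ be empty and $A_1$ the whole space. These sets increase with $\tau$. The cells of generation $r$ are the $2^r$ sets $A_{(j+1)2^{-r}}\setminus A_{j2^{-r}}$.

For a cell $I=A_\tau\setminus A_\sigma$, the mass $\mu(I)$ is a linear combination of the $F_\beta$-probabilities of $\{y_\sigma\}$, $(y_\sigma,y_\tau)$ and $\{y_\tau\}$, with coefficients in $[0,1]$. Here $y_0=-\infty$, $y_1=\infty$, and infinite end points are omitted. The mass $\nu(I)$ is the same combination of $F'$-probabilities. All three sets are sections of quantile slabs, so the triangle inequality in $\R^3$ gives
$$\int\big(\sqrt{\nu(I)}-\sqrt{\mu(I)}\big)^2dG(x)\le3\gamma^2.$$
Call $(\mu(I)-\nu(I))_+$ the deficit of $I$. It is at most $2\sqrt{\mu(I)}\,|\sqrt{\mu(I)}-\sqrt{\nu(I)}|$. If $D_r^2(x)$ is the sum of the squared deficits in generation $r$, it follows that
\begin{equation}\label{eq:deficit}
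\int D_r^2\,dG\le2^r\cdot4\cdot2^{-r}\cdot3\gamma^2=12\gamma^2.
\end{equation}

\emph{Step 2: matching surplus with deficit.} To \emph{cancel} a pair $(\lambda^+,\lambda^-)$ of finite non-negative measures, let $s$ be the smaller of their total masses, and remove from each its multiple of mass $s$. At most one of the two remainders is non-zero.

In each cell $I$ of generation $L$, cancel the restrictions of $(\nu,\mu)$ to $I$. Then go up through the generations. In each cell, add the remainder pairs of its two children and cancel again. Let $s_I$ be the mass cancelled in $I$, and let $\kappa_I$ be the difference of the two measures removed there.

The remainder pair of $I$ has total masses $(\nu(I)-\mu(I))_+$ and $(\mu(I)-\nu(I))_+$. Both vanish in generation $0$, so
$$\nu-\mu=\sum_I\kappa_I.$$
In generation $L$ we have $s_I\le2^{-L}$, and hence $\sum s_I^2\le2^{-L}$. In generation $r<L$, the mass $s_I$ is zero unless exactly one child has a deficit, and then it is at most that deficit. Hence $\sum s_I^2\le D_{r+1}^2$ in that generation.

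\emph{Step 3: variation of one generation.} Let $\kappa$ be the sum of the $\kappa_I$ over one generation, and let $T_1,T_2,\dots$ be disjoint intervals of the ordered space. Each $\kappa_I$ is carried by $I$ and has total mass zero. So, for each $j$, at most two of the numbers $\kappa_I(T_j)$ are non-zero. Also $\sum_j\kappa_I(T_j)^2\le2s_I^2$. Therefore
$$\sum_j\kappa(T_j)^2\le2\sum_I\sum_j\kappa_I(T_j)^2\le4\sum_Is_I^2.$$
Intervals of $\R$ lift to intervals of the ordered space. Summing over generations, we obtain
$$V\big(F'(\cdot|x)-F_\beta(\cdot|x)\big)\le2\sum_{r=1}^LD_r(x)+2^{1-L/2}.$$
The lemma follows from \eqref{eq:deficit} and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Combine Theorem \ref{thm:slab} with Lemma \ref{lem:chain} for $L=\lceil\log_2n\rceil$. This gives $\|\hF-F_\beta\|_V\le C\{\eps+H(\beta)\}\log n$ for all $\beta\in\B$. Since $V$ is at most the total variation norm, $\|F_\beta-F\|_V\le2H(\beta)$. Now take the infimum over $\beta$.
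\end{proof}

\subsection{Non-crossing Splines}

\begin{theorem}\label{thm:spline}
Suppose $\X$ is known. The estimator $\tilde\beta$ in \eqref{eq:spline} does not cross on $\X$, and with probability at least $1-\delta$,
$$\|F_{\tilde\beta}-F\|_V\le C(\eps+\eta)\log n.$$
\end{theorem}

\begin{proof}
Condition on the first two blocks. We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:compare}
\big|\rho_n(\hF(J),a)-\rho(\hF(J),a)\big|\le C\eps\qquad\text{for all slabs $J$ and all $a\in\A$.}
\end{equation}
Round the distribution functions of $\hF$, and the two flag functions defining $a$, down to multiples of $1/n$. This changes both distances by at most $Cn^{-1/2}$. Each rounded distribution has at most $n$ atoms.

At $2n$ given predictor values, the rounded $\hF(J)$ is determined by the type of $J$ and by the signs of at most $2n^2$ affine functions of $b$, and likewise of $b'$. A family of $N$ affine functions on $\R^p$ has at most $\sum_{j\le p}2^j\binom Nj\le(2N+1)^p$ sign vectors. Together with Lemma \ref{lem:flag}, this shows that the level sets $\{\phi>u\}$ of the rounded functions $\phi=h^2(\hF(J),a)$ have $\log\Gamma\le Cp\log n$. By \eqref{eq:VC},
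$$\big|G_n(\phi>u)^{1/2}-G(\phi>u)^{1/2}\big|\le C\eps$$
for all of them. Taking norms in $L_2([0,2],du)$ proves \eqref{eq:compare}.

By Theorem \ref{thm:slab}, Lemma \ref{lem:flag} and \eqref{eq:compare}, we have $\Lambda(\beta)\le C\{\eps+H(\beta)\}$ for all $\beta$. Hence $\Lambda(\hat\beta)\le C(\eps+\eta)$. A second use of \eqref{eq:compare} shows that Lemma \ref{lem:chain} applies to $\hat\beta$ and $\hF$ with $\gamma=C(\eps+\eta)$. With Theorem \ref{thm:var}, this gives $\|F_{\hat\beta}-F\|_V\le C(\eps+\eta)\log n$.

If $\tau\in[(i-1)/k,i/k)$, only the terms $i\le j\le i+m$ contribute to \eqref{eq:spline}. For these terms, $|j/(k+m+1)-\tau|\le(m+1)/k\le1/n$. So $x^T\tilde\beta(\tau)$ is a convex combination of values $x^T\hat\beta(u)$ with $|u-\tau|\le1/n$. The two distribution functions therefore differ by at most $1/n$, and the probabilities of any interval by at most $2/n$. The absolute differences over disjoint intervals sum to at most $2$, so $\|F_{\tilde\beta}-F_{\hat\beta}\|_V^2\le4/n$.
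\end{proof}

\section{Comparison with Other Estimators}

\subsection{A Lower Bound for All Estimators}

In this section the sample size is $n$ instead of $3n$, which affects only constants. For an estimator $F'$ of the conditional law, let $\Delta(x)$ be the Kolmogorov distance between $F'(\cdot|x)$ and $F(\cdot|x)$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $3\le p\le n$ and $0<t\le1/12$. There are a finite set $\X\subset\R^p$ and a law $G$ on it such that, for every estimator, some $F=F_\beta$ without atoms satisfies
$$G\{x:\Delta(x)>t\}\ge c_0\min\Big\{1,\frac{p\log(en/p)}{nt^2}\Big\}$$
with probability at least $1/3$.
\end{theorem}

\begin{proof}
Let $v$ denote the minimum in the statement, and put
$$s=\lfloor p/3\rfloor,\qquad K=\lfloor1/(12t)\rfloor,\qquad N=\lceil12000K/v\rceil,\qquad\zeta=6tK\le1/2.$$
Let $G$ be uniform on the $sN$ vectors $x_{la}=e_l\otimes(1,a,a^2)$, where $e_1,\dots,e_s$ are the unit vectors of $\R^s$ and $1\le a\le N$. Pad these vectors with zeros to length $p$.

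\emph{Step 1: an auxiliary experiment.} Divide $[0,1]$ into equal intervals $I_1,\dots,I_K$. Let the density $g_j$ equal $1+\zeta$ on the left half of $I_j$, $1-\zeta$ on its right half, and $1$ on the rest of $[0,1]$. Any two of $g_1,\dots,g_K$ and the uniform density are at Kolmogorov distance $3t$.

Let $\omega=(\omega_1,\dots,\omega_s)$ consist of injections from $\{1,\dots,K\}$ to $\{1,\dots,N\}$. Under $P_\omega$, the response at $x_{la}$ has density $g_j$ if $a=\omega_l(j)$, and is uniform if $a$ is not in the range of $\omega_l$.

There are at least $(N/2)^{sK}$ choices of $\omega$. At most $2^{sK}N^{sK/2}$ of them differ from a given one in fewer than $sK/2$ coordinates. So there is a set $\Omega$ with $|\Omega|\ge N^{sK/4}$, any two members of which differ in at least $sK/2$ coordinates. By injectivity, their conditional laws differ at $sK/2$ or more design points.

Since $K\ge1/(24t)$ and $v\le1$,
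$$N^2\ge\frac{500^2}{t^2v}\ge\frac{500^2(n/p)}{\log(en/p)}\ge(en/p)^{1/2}.$$
Thus $\log(en/p)\le4\log N$. The Kullback--Leibler divergence of $P_\omega^n$ from the law with uniform responses is at most $n\zeta^2/N$. Using $p\le5s$, we find
$$\frac{n\zeta^2}N\le\frac{36Kp\log(en/p)}{12000}\le\frac{sK\log N}{16}\le\frac14\log|\Omega|.$$
By Fano's inequality, every estimator of $\omega\in\Omega$ has average error probability at least $3/4-\log2/\log|\Omega|>0.4$.

\emph{Step 2: embedding in the linear model.} Let $q$ agree on each $I_j$ with the quantile function of $g_j$. It is increasing and piecewise linear, and $(j-1)/K<q(u)<u$ in the interior of $I_j$. For $M>0$, define
$$Q_M(u|x_{la})=e^{Mq(u)}+\int_0^u\big(a-\omega_l(\lceil Kz\rceil)\big)^2Me^{Mz}\,dz.$$
This is strictly increasing in $u$ and is a quadratic polynomial in $a$. It is therefore of the form $x_{la}^T\beta(u)$, and it defines a member of the model without atoms.

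Let $u$ be interior to $I_j$, and let $M\to\infty$. If $a\ne\omega_l(j)$, then $Q_M\sim(a-\omega_l(j))^2e^{Mu}$ and $Q_M'/(MQ_M)\to1$. If $a=\omega_l(j)$, the integral is at most $N^2e^{M(j-1)/K}$, so $Q_M\sim e^{Mq(u)}$ and $Q_M'/(MQ_M)\to q'(u)$. These limits are uniform on compact sets avoiding the finitely many break points. Hence the conditional density of $M^{-1}\log Y$ converges almost everywhere on $[0,1]$ to that under $P_\omega$. By Scheff\'e's lemma, the laws converge in total variation.

\emph{Step 3: conclusion.} Take $M$ so large that the error probability in Step 1 stays above $1/3$, and the Kolmogorov distances that were $3t$ stay above $2t$. If $\Delta>t$ at fewer than $sK/4$ design points, then $F'$ identifies $\omega$. So for some $\omega$, with probability at least $1/3$, we have $G\{\Delta>t\}\ge K/(4N)\ge v/96000$.
\end{proof}

With $t=1/12$, the theorem shows that $\|F'-F\|_V^2$ cannot be uniformly of smaller order than $p\log(en/p)/n$. The same holds for the squared loss in Theorem \ref{thm:slab}. Indeed, let $J_\tau=\{y\le x^T\beta(\tau)\}$. Monotonicity of distribution functions gives $\int_0^1\{F'(J_\tau(x)|x)-\tau\}^2d\tau\ge\Delta(x)^3/3$, and hence
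$$\sup_\tau\rho^2(F'(J_\tau),F(J_\tau))\ge\frac1{12}\int\Delta^3\,dG.$$
For $3\le p\le n^{1-c}$ with $c>0$ fixed, Theorem \ref{thm:slab} is therefore optimal up to a constant. The squared errors in Theorems \ref{thm:var} and \ref{thm:spline} are optimal up to a factor $\log^2n$.

Taking $t^2$ proportional to $p\log(en/p)/n$ shows that $\int\Delta\,dG$ is, in the worst case, at least of order $\{p\log(en/p)/n\}^{1/2}$. Thus the logarithm-free rate of the empirical distribution is already lost when $p=3$.

\subsection{Separate Regression Quantiles}

The classical estimator does not attain these rates, even in the setting of \cite{DG} with $\xi_1(\tau)=\tau$ and a constant $\xi_2$.

\begin{proposition}\label{prop:KB}
Let $Y=XU$, with $X$ and $U$ independent and uniform on $(0,1)$. Let $\hat a+\hat bx$ be the Koenker--Bassett regression median. With probability tending to one, every conditional law $F'$ having this line as its median satisfies $\|F'-F\|_V^2\ge n^{-1/2}(\log n)^{-2}$.
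\end{proposition}

\begin{proof}
The criterion is convex and its population minimizer is unique, so $(\hat a,\hat b)\to(0,1/2)$ in probability. Let $e(x)$ be the conditional probability below the fitted line, minus $1/2$. It equals $\hat a/x+\hat b-1/2$, truncated to $[-1/2,1/2]$.

Almost surely at most two residuals vanish, so the optimality conditions give
$$\Big|\sum_i(1-2X_i)\big(1\{Y_i\le\hat a+\hat bX_i\}-1/2\big)\Big|\le2.$$
The summands range over a Donsker class and are $L_2$-continuous at $(0,1/2)$. Hence $\sqrt n\int_0^1(1-2x)e(x)\,dx$ converges in law to $N(0,1/12)$.

With probability tending to one, $|e(x)-(\hat b-1/2)|\le\min(1,|\hat a|/x)$ for all $x$. Since $\int_0^1(1-2x)\,dx=0$, it follows that
$$\Big|\int_0^1(1-2x)e(x)\,dx\Big|\le|\hat a|\{1+\log(1/|\hat a|)\}.$$
Thus $|\hat a|\ge4n^{-1/2}(\log n)^{-2}$ with probability tending to one. For $x<|\hat a|$ we have $|e(x)|=1/2$, and so $\Delta(x)\ge1/2$.
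\end{proof}

\section{Application to Extreme Quantiles}

The hurricane analysis of \cite{DG} is mainly concerned with upper quantiles. Because Theorem \ref{thm:slab} is on the Hellinger scale, it controls the relative error of small probabilities without a model for the tails.

\begin{corollary}
Suppose the model holds and $F$ has no atoms. Let $\widehat Q(\tau|x)=\inf\{y:\hF((-\infty,y]|x)\ge\tau\}$. With probability at least $1-\delta$, for all $0<s\le1/2$ and $0<u<1$,
$$G\Big\{x:\ \Big|\frac{F\big((\widehat Q(1-s|x),\infty)\,\big|\,x\big)}s-1\Big|>u\Big\}\le\frac{C\eps^2}{su^2}.$$
\end{corollary}

\begin{proof}
Let $J_\pm=\{y>x^T\beta(1-(1\pm u)s)\}$, so that $F(J_\pm)=(1\pm u)s$. Suppose that $\hF(J_-)<s<\hF(J_+)$ at $x$. Then $\widehat Q(1-s|x)$ lies between the boundaries of the two slabs, and the relative error is at most $u$. At any other $x$, one of the two slabs has $h^2(\hF(J_\pm),F(J_\pm))\ge su^2/9$. Apply Theorem \ref{thm:slab} and Markov's inequality.
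\end{proof}

The relative error therefore tends to zero in $G$-probability whenever $ns/(p\log n)\to\infty$.

\section{Application to Conditional Densities}

A bound in the Kolmogorov distance controls the error on $K$ intervals only by a factor $K$. The 2-variation gives $\sqrt K$, which is what density estimation requires. The argument below is the minimum distance method of \cite{DL,CDSS}, applied at each $x$.

Let $\mathcal D$ be a class of densities on $\R$. Suppose there are constants $A$, $m$ and $\alpha>0$ such that, for every $K\ge1$, each member is within $L_1$-distance $AK^{-\alpha}$ of a piecewise polynomial of degree at most $m$ with at most $K$ pieces. For each $x$, let $\hat f(\cdot|x)\in\mathcal D$ minimize the 2-variation distance to $\hF(\cdot|x)$, to within $n^{-1/2}$.

\begin{corollary}
Suppose the model holds and every $F(\cdot|x)$ has a density $f(\cdot|x)\in\mathcal D$. There is a constant $C'$, depending only on $A$, $m$ and $\alpha$, such that with probability at least $1-\delta$,
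$$\Big(\int\|\hat f(\cdot|x)-f(\cdot|x)\|_1^2\,dG(x)\Big)^{1/2}\le C'(\eps^2\log^2n)^{\alpha/(2\alpha+1)}.$$
\end{corollary}

\begin{proof}
Let $f,g\in\mathcal D$. The line splits into at most $2K(m+1)$ intervals, on each of which the difference of their approximants has constant sign. The Cauchy--Schwarz inequality then gives
$$\|f-g\|_1\le4AK^{-\alpha}+\sqrt{2K(m+1)}\,V(f-g).$$
At each $x$ we have $V(\hat f-f)\le2V(\hF-F)+n^{-1/2}$. If $\eps\log n\le1$, apply Theorem \ref{thm:var} and take $K=\lceil(\eps\log n)^{-2/(2\alpha+1)}\rceil$. Otherwise the claim is trivial.
\end{proof}

A H\"older ball of order $\alpha$ of densities on $[0,1]$ satisfies the condition. So does the set of all their affine images, and hence location and scale need no bounds. No lower bound on the density is needed either.

Every log-concave density is within $L_1$-distance $O(K^{-2})$ of a piecewise linear function with $K$ pieces \cite{DKS}. Log-concave conditional densities are therefore estimated at the rate $(p\log^3n/n)^{2/5}$, whatever the design and the pattern of heteroscedasticity.

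These rates are optimal up to logarithms. If $X$ is uniform on the $p$ unit vectors, the model consists of $p$ unrelated density estimation problems with about $n/p$ observations each.

\section{Conclusion}

For independent and identically distributed data, linearity of all conditional quantiles is enough to estimate the conditional distribution at the rate $\sqrt{p/n}$, up to logarithms and on average over the predictor. The usual conditions on densities, tails and design are not needed for this. Nor does the rate suffer from requiring a non-crossing B-spline estimate on a known domain.

The procedure updates a prior by Bayes' rule, but the prior depends on a training sample and the likelihood is a working one. Our results concern its predictive distribution. They say nothing about the posterior of \cite{DG} or about credible bands. Two questions remain open. One is the exact power of the logarithm in Theorem \ref{thm:var}, which for the squared error lies between one and three. The other is how to implement the method efficiently, since the prior has $n^{O(p)}$ support points. We have not studied it numerically.

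\section{APPENDIX}

\subsection{Construction of the Prisms}

We prove Lemma \ref{lem:prism}. Write the first block as $(x_i,y_i)$, $i\le n$, and fix $b\in\R^p$. Let $\psi_i(z)=\pm(y_i-x_i^Tz)$, with the sign chosen so that $\psi_i(b)\ge0$. We eliminate the coordinates $z_p,\dots,z_1$ in turn. At the stage that eliminates $z_j$, let $\kappa_i$ be the coefficient of $z_j$ in the current $\psi_i$. Ties are broken by the smallest index.

\emph{Case 1: some $l$ has $\kappa_l\ne0$ and $\psi_l(b)=0$.} Record the constraint $\psi_l(z)=0$. For every $i$, put $\psi_i'=\psi_i-(\kappa_i/\kappa_l)\psi_l$.

\emph{Case 2: there is no such $l$.} Among the indices with $\kappa_i>0$, if there are any, let $l$ minimize $\psi_i(b)/|\kappa_i|$. Record the constraint $\psi_l(z)>0$, and put $\psi_i'=\psi_i-(\kappa_i/\kappa_l)\psi_l$ for these indices. Do the same, separately, for the indices with $\kappa_i<0$. If $\kappa_i=0$, put $\psi_i'=\psi_i$.

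In both cases $\psi_i'$ does not involve $z_j,\dots,z_p$, and $\psi_i'(b)\ge0$. The next stage starts from the functions $\psi_i'$. Let $\Pi(b)$ be the set of $z$ satisfying all the recorded constraints. It is convex and contains $b$. The prisms are the sets $\Pi(b)$, $b\in\R^p$.

Let $z\in\Pi(b)$. We claim that every function at every stage has the same sign at $z$ as at $b$. This holds after the last stage, when the functions are constant. Suppose it holds for the $\psi_i'$. In Case 1, $\psi_i=\psi_i'$ at both $z$ and $b$. In Case 2, only indices with $\kappa_i\ne0$ need checking. For these, $\psi_i(b)>0$, and
$$\psi_i(z)=\psi_i'(z)+(\kappa_i/\kappa_l)\psi_l(z)>0$$
because $\kappa_i/\kappa_l>0$. The claim follows by backward induction. In particular, no observation of the first block lies in $D(\Pi(b))$.

Let the \emph{code} of $b$ list, for each stage, the case that occurred and the at most two selected indices, each with its initial sign. There are at most $2^p(2n+1)^{2p}$ codes. Given the code, the elimination formulas for the selected functions involve only the selected observations. Thus the code and those observations determine $\Pi(b)$. This proves the bound on the number of prisms.

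Now fix any code and condition on the at most $2p$ observations that it names. If the formulas are well defined, they determine a set $\Pi$. If $P(D(\Pi))>u$, the probability that all the other observations avoid $D(\Pi)$ is at most $e^{-u(n-2p)}\le e^{-un/2}$. A union bound over the codes, with $u=C\eps^2$, completes the proof.\hfill$\square$

\subsection{Derivation of the One-step Inequality}

We prove \eqref{eq:onestep}. For each of the two cells $A$ of $\theta$ at $x$, write
$$a_A=a_\theta(A),\qquad v_A=\nu_i(A|x),\qquad\pi_A=F(A|x),\qquad u_A=(a_A+v_A)/2.$$
Each of $a,v,\pi,u$ is a two-point distribution, and $h$ is the Hellinger distance between such distributions. Put $g_A=\sqrt{v_A/u_A}-1$ if $u_A>0$, and $g_A=\sqrt2-1$ otherwise. On a non-empty cell, $\ell_i^{-1/2}=1+g_A$, and an empty cell has $\pi_A=0$. So the left side of \eqref{eq:onestep} equals $1+\sum_A\pi_Ag_A$.

With $z_A=\sqrt{\pi_A}-\sqrt{a_A}$,
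$$\sum_A\pi_Ag_A=\sum_Aa_Ag_A+2\sum_Az_A\sqrt{a_A}\,g_A+\sum_Az_A^2g_A.$$
In all cases $\sqrt{u_A}\,g_A=\sqrt{v_A}-\sqrt{u_A}$, and $(a_A-u_A)g_A=(u_A-v_A)g_A\le0$. Hence the first term is at most
$$\sum_Au_Ag_A=-\tfrac12h^2(u,v).$$
Since $a_A\le2u_A$, the second term is at most
$$2\sqrt2\,h(a,\pi)h(u,v)\le\tfrac14h^2(u,v)+8h^2(a,\pi).$$
Since $g_A\le\sqrt2-1$, the third term is at most $h^2(a,\pi)$. Finally, when $u_A>0$,
$$|\sqrt{a_A}-\sqrt{v_A}|=2\,|\sqrt{u_A}-\sqrt{v_A}|\,\frac{\sqrt{u_A}+\sqrt{v_A}}{\sqrt{a_A}+\sqrt{v_A}}\le4\,|\sqrt{u_A}-\sqrt{v_A}|,$$
so that $h^2(u,v)\ge h^2(a,v)/16$. Adding the three bounds gives \eqref{eq:onestep}.\hfill$\square$

\end{document}
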